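# SHARP COMPONENTWISE ESTIMATES FOR THE NONCONVEX LOG–BARRIER METHOD ON LARGE GRAPHS WITHOUT LICQ

Claude

*Autonomous unpublished manuscript*

This paper studies inequality constrained programs that are coupled along a graph of bounded degree, under uniform versions of MFCQ and of the strong second-order condition. We determine how far a single component of a local solution can be moved by the barrier parameter $s$ or by small perturbations of the data. Up to constants independent of the graph, the worst case is the square root of a capacity. It follows that the log-barrier method converges in the maximum norm, uniformly over such programs, if and only if the graphs are uniformly recurrent. On large periodic grids of dimension $d$, the worst error has order $s^{1/4}$ for $d=1$ and $(\ln 1/s)^{-1/2}$ for $d=2$, and it does not tend to zero for $d\ge3$. The same dichotomy governs the influence of distant data, which is known to decay exponentially under a uniform LICQ.

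*Keywords:* log-barrier method, Mangasarian–Fromovitz constraint qualification, graph-structured programs, decay of sensitivity, capacity, recurrence

*AMS Subject Classification:* 90C30, 90C31, 90C35, 90C51, 31C20

## 1. INTRODUCTION

Let $x^*$ be a local minimizer of the program

$$f(x)\to\min!\quad\text{subject to}\quad x\in\mathbb R^n,\quad g_i(x)\le0,\ \ i=1,\dots,m,\tag{1}$$

with Lagrangian $L(x,y)=f(x)+\sum_i y_ig_i(x)$. The log-barrier method approximates $x^*$ by stationary points $x(s)$ of

$$F(x,s)=f(x)-s\sum_{i=1}^m\ln(-g_i(x)),\qquad s\downarrow0.\tag{2}$$

The classical analysis [2] assumes the linear independence constraint qualification (LICQ). Wright and Orban [16] and Grossmann, Klatte and Kummer [5] replaced it by the Mangasarian–Fromovitz constraint qualification (MFCQ). Under strict complementarity and a second-order condition, they obtained a locally unique trajectory on some interval $(0,\bar s)$ with $|x(s)-x^*|\le C^*s$; see [11] for semidefinite constraints. The related stability theory under MFCQ is due to Kojima [7], Robinson [13] and Gfrerer [4].

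These results concern one fixed problem, and $\bar s$ and $C^*$ depend on it. Large programs, however, consist of many small pieces coupled along a time axis, a mesh or a network, and solvers stop when the residuals are small in the maximum norm [15]. One would like to know whether every component of $x(s)$ is then accurate, however large the problem is. The usual duality gap argument gives only an error of order $\sqrt{ms}$.

A closely related question is whether a component of the solution depends on distant data. Shin, Anitescu and Zavala [14] proved that this dependence decays exponentially with the graph distance, provided that LICQ and the strong second-order condition hold uniformly. Such estimates are the basis of decomposition methods and of performance bounds in predictive control [8]. For convex flow problems with equality constraints, Rebeschini and Tatikonda [12] expressed sensitivities by Green's functions of random walks. We know of no corresponding theory under MFCQ alone.

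The present paper answers both questions, up to constants, for every graph of bounded degree. Near $x^*$, the squared error at a node $j$ is at most a constant times a capacity $\operatorname{cap}_r(j)$, where $r$ records the local sizes of the small perturbations. If these capacities are small, the barrier trajectory exists and is locally unique (Theorem 2). The bound is attained, at every node of every graph, by projections onto polyhedral cones (Theorem 1). Hence uniform convergence is equivalent to uniform recurrence (Theorem 3). On sufficiently large periodic grids the worst-case orders are as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| error of a component of $x(s)$ | $s^{1/4}$ | $(\ln1/s)^{-1/2}$ | $1$ |
| influence of data at distance $>R$ | $R^{-1/2}$ | $(\ln R)^{-1/2}$ | $1$ |

For $d\ge3$, a nonconvex barrier function may even have no stationary point at all unless $s$ is smaller than the reciprocal of the number of nodes. The error bounds carry over to a large class of penalty and barrier functions. All positive results concern the primal variables; Remark 1 shows that this cannot be avoided.

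As in [5], we regard barrier points as solutions of perturbed optimality systems. Our main tool is a Caccioppoli-type cut-off estimate. The combination of cut-offs with recurrence is familiar from potential theory [9] and from the Mermin–Wagner phenomenon [10], and averaged estimates along a path appear in turnpike theory [6]. The extremal examples use nearly dependent gradients, in the spirit of Robinson's example of non-Lipschitzian behavior [13].

Throughout, $\Gamma=(V,E)$ is a connected graph with $N<\infty$ nodes and degrees at most $D\ge1$. The set $V_v$ consists of $v$ and its neighbors. The variables are split into blocks $x=(x_v)_{v\in V}$ and the constraint indices into sets $I_v$. We assume that $f=\sum_vf_v$, and that the *local functions* $f_v$ and $g_i$, $i\in I_v$, depend only on the blocks $x_w$ with $w\in V_v$.

We write $|\cdot|$ for Euclidean norms, $|x|_\infty=\max_v|x_v|$ on $\mathbb R^n$, $|y|_\infty=\max_i|y_i|$ on $\mathbb R^m$, and $B_\varepsilon=\{x:|x-x^*|_\infty\le\varepsilon\}$. Given $M\ge1$, the class $\mathcal P(\Gamma,M)$ consists of all such programs, with a distinguished Karush–Kuhn–Tucker (KKT) point $x^*$, that satisfy the following hypotheses.

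**(U1)** Each $I_v$ has at most $M$ elements. Each local function $h$ is $C^2$ near $B_1$, and on $B_1$
$$|\nabla h|\le M,\qquad\|\nabla^2h\|\le M,\qquad\|\nabla^2h(x)-\nabla^2h(x')\|\le M|x-x'|_\infty .$$

**(U2)** *Uniform MFCQ.* For all $y\ge0$,
$$|y|_\infty\le M\Big(\big|\textstyle\sum_iy_i\nabla g_i(x^*)\big|_\infty+\max_i|y_ig_i(x^*)|\Big).$$

**(U3)** *Uniform strong second-order condition.* For all $y$ in the convex set
$$Y_M=\{y\ge0:\ |\nabla_xL(x^*,y)|_\infty\le1/M,\ \ \max_i|y_ig_i(x^*)|\le1/M\}$$
one has
$$\nabla^2_xL(x^*,y)+M\sum_iy_i^2\,\nabla g_i(x^*)\nabla g_i(x^*)^{\mathsf T}\succeq\frac1M\,I .$$

For a single problem and sufficiently large $M$, (U2) is the dual form of MFCQ, cf. [3]; for the primal form see Remark 2. By Finsler's lemma and compactness, (U3) is then Kojima's condition [7]: for every multiplier $y$, the matrix $\nabla_x^2L(x^*,y)$ is positive definite on $\{\xi:\nabla g_i(x^*)^{\mathsf T}\xi=0\text{ if }y_i>0\}$. Strict complementarity is not assumed.

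Barrier terms and perturbations are treated together. For a parameter $\pi=(a,b,s)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m_+$, consider the system

$$\nabla_xL(x,y)=a,\qquad y\ge0,\qquad g(x)\le b,\qquad y_i\,(b_i-g_i(x))=s_i\quad\forall i.\tag{3}$$

For $s=0$, this is the KKT system of $\min\{f(x)-a^{\mathsf T}x:g(x)\le b\}$. For $a=0$, $b=0$ and constant $s_i>0$, it describes the stationary points of (2). We put

$$r_v(\pi,\pi')=|a_v-a_v'|^2+\max_{i\in I_v}|b_i-b_i'|+\max_{i\in I_v}|s_i-s_i'|,\qquad|\pi|=\max_vr_v(\pi,0).$$

Let $\Delta$ be the Laplacian of $\Gamma$ and $\mathcal E(\chi)=\chi^{\mathsf T}\Delta\chi=\sum_{vw\in E}(\chi_v-\chi_w)^2$. For $r:V\to[0,\infty)$, the *capacity* of the node $j$ is

$$\operatorname{cap}_r(j)=\min\Big\{\mathcal E(\chi)+\sum_vr_v\chi_v^2:\ \chi\in\mathbb R^V,\ \chi_j=1\Big\}.\tag{4}$$

It is monotone and continuous in $r$, and $r_j\le\operatorname{cap}_r(j)\le D+r_j$. By truncation, the minimizer has values in $[0,1]$. With $1_j$ denoting the unit vector, it satisfies

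$$(\Delta+\operatorname{diag}r)\chi=\operatorname{cap}_r(j)\,1_j.\tag{5}$$

So, for $r\ne0$, the number $1/\operatorname{cap}_r(j)$ is the expected time spent at $j$ by the continuous-time random walk that starts at $j$ and is killed at rate $r$. Numbers are identified with constant functions, which defines $\operatorname{cap}_s(j)$.

## 2. A QUADRATIC MODEL PROBLEM

This section contains the lower bounds. They hold for the penalty and barrier functions

$$F_p(x,s)=f(x)+\sum_v\sum_{i\in I_v}s_v\,p\big(g_i(x)/s_v\big),\qquad s_v>0,\tag{6}$$

cf. [1], under the following condition.

**(P)** The function $p$ is convex, nondecreasing and $C^1$ on $(-\infty,\omega)$, where $0\le\omega\le\infty$, and $p(\tau),p'(\tau)\to\infty$ as $\tau\uparrow\omega$. For some $P\ge1$, one has $|\tau|p'(\tau)\le P$ for $\tau\le-1$, and $p'$ is Lipschitz with constant $P$ on $\{p'\le2\}$.

This covers the inverse barrier and the quadratic and exponential penalties. The log-barrier is the case $p(\tau)=-\ln(-\tau)$, with $P=4$. The multipliers of a stationary point of (6) are $y_i=p'(g_i(x)/s_v)$.

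Fix $j\in V$ and $\lambda>0$. Orient the edges and let $A$ be the node-edge incidence matrix, so that $AA^{\mathsf T}=\Delta$. The variables $x=(u,t,z)$ are a flow $u_e$ stored at the tail of each edge, a slack $t_v$ at each node, and a scalar $z$ at the node $j$. With $\ell=Au+\lambda z1_j$, consider

$$\begin{gathered}\tfrac12|x|^2+\sum_vt_v-\tfrac\lambda2z\to\min!\\ \text{subject to}\quad g_v^\pm(x)=\pm\ell_v-t_v\le0,\quad v\in V.\end{gathered}\tag{7}$$

This is the projection of a point onto a polyhedral cone. Put $\varphi=y^+-y^-$. Then $\nabla_xL=0$ consists of the equations

$$u=-A^{\mathsf T}\varphi,\qquad y_v^++y_v^-=1+t_v\quad\forall v,\tag{8}$$

$$z=\lambda(\tfrac12-\varphi_j).\tag{9}$$

From (8) we obtain

$$\ell=-\Delta\varphi+\lambda z1_j.\tag{10}$$

**Lemma 1.** Problem (7) has the solution $x^*=0$, with multipliers $y_v^+=3/4$ and $y_v^-=1/4$, and LICQ holds there. If $\lambda^2\le D+1$, the problem belongs to $\mathcal P(\Gamma,M_0)$, where $M_0$ depends only on $D$.

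*Proof.* The given point satisfies (8) and (9), and all constraints are active. A linear dependence among the gradients requires $y^+=-y^-$, $A^{\mathsf T}\varphi=0$ and $\varphi_j=0$. Since $\Gamma$ is connected, it is trivial.

Condition (U1) is evident. The $t_v$-component of $\sum_iy_i\nabla g_i$ equals $-(y_v^++y_v^-)$, which gives (U2). Finally, (U3) holds because $\nabla_x^2L=I$. □

**Lemma 2.** Assume (P) and $0<s_v\le1/(2P)$ for all $v$. If $x$ and $y_v^\pm=p'(g_v^\pm(x)/s_v)$ satisfy (8), then

$$\operatorname{cap}_s(j)\,\varphi_j^2\le\mathcal E(\varphi)+\sum_vs_v\varphi_v^2\le2P\lambda z\varphi_j.\tag{11}$$

*Proof.* We first show that $\varphi_v\ell_v\ge s_v\varphi_v^2/(2P)$. Since $p'$ is monotone, $\varphi_v\ell_v=|\varphi_v||\ell_v|$.

If $t_v\le1$, then $y_v^\pm\le2$ by (8), and hence $|\varphi_v|\le2P|\ell_v|/s_v$.

If $t_v>1$, the larger multiplier $p'((|\ell_v|-t_v)/s_v)$ exceeds $1$. By (P), its argument is at least $-P$. Therefore
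$$|\ell_v|\ge t_v-\tfrac12\ge\tfrac14(1+t_v)\ge\tfrac14|\varphi_v|,$$
which is sufficient because $s_v/(2P)\le1/4$.

Multiplying (10) by $\varphi$ gives $\mathcal E(\varphi)+\varphi^{\mathsf T}\ell=\lambda z\varphi_j$. This proves the second inequality in (11). The first one follows from (4) by homogeneity. □

**Theorem 1.** There is $M_0$, depending only on $D$, with the following property. Let $j\in V$ and $r:V\to[0,1]$, $r\ne0$. Each of the following statements holds for some projection problem in $\mathcal P(\Gamma,M_0)$ that satisfies LICQ and has all multipliers in $\{1/4,3/4\}$.

(i) If (P) holds and $0<r_v\le1/(2P)$ for all $v$, the unique stationary point $x$ of $F_p(\cdot,r)$ satisfies $|x_j-x_j^*|\ge\operatorname{cap}_r(j)^{1/2}/(6P)$.

(ii) For some $b$ with $|b_i|\le r_v$ $(i\in I_v)$, the unique solution of (3) for $\pi=(0,b,0)$ satisfies $|x_j-x_j^*|\ge\operatorname{cap}_r(j)^{1/2}/4$.

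(iii) The same bound holds for some $\pi=(a,0,0)$ with $|a_v|^2\le r_v$.

*Proof.* Take (7) with $\lambda^2=\operatorname{cap}_r(j)\le D+1$.

(i) The function $F_p(\cdot,r)$ is strongly convex and tends to infinity at the boundary of its domain. So it has exactly one stationary point, and this point satisfies (8) and (9). By (9) and (11),
$$\varphi_j^2\le2P(\tfrac12-\varphi_j)\varphi_j .$$
Hence $\varphi_j\le P/(2P+1)$, and $z\ge\lambda/(4P+2)\ge\lambda/(6P)$.

(ii) Let $\chi$ be the minimizer in (4). Put
$$\varphi=\chi/4,\qquad y^\pm=(1\pm\varphi)/2,\qquad u=-A^{\mathsf T}\varphi,\qquad t=0,\qquad z=\lambda/4.$$
Then (8) and (9) hold. By (5) and (10), $\ell_v=r_v\chi_v/4$. So we have a KKT point for the right-hand sides $b_v^\pm=\pm r_v\chi_v/4$.

(iii) Introduce one more variable $z_v$ at each node. Add $\sqrt{r_v}\,z_v$ to $\ell_v$, and add $\frac12z_v^2-\frac12\sqrt{r_v}\,z_v$ to the objective. Lemma 1 remains true after enlarging $M_0$. Extend the point constructed in (ii) by $z_v=-\sqrt{r_v}\,\chi_v/4$. Then $\ell=0$, and the only components of $\nabla_xL$ that may be nonzero are
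$$\partial L/\partial z_v=z_v-\tfrac12\sqrt{r_v}+\sqrt{r_v}\,\varphi_v=-\tfrac12\sqrt{r_v}.\qquad\square$$

The mechanism is that the barrier allows the conservation law $\ell=0$ to leak by $O(s)$ at every node. The capacity is the total leak that can be collected at $j$. In the nonconvex case this can destroy the trajectory.

**Proposition 1.** Let $c_0>0$. There is $M$, depending only on $D$ and $c_0$, such that for each $j\in V$ some problem in $\mathcal P(\Gamma,M)$, satisfying LICQ and strict complementarity, has the following property. If $s\le1/8$ and $\operatorname{cap}_s(j)\ge c_0$, then $F(\cdot,s)$ has no stationary point.

*Proof.* Take (7) with $\lambda=1$ and add $-\beta z^3/3$ to the objective, where $\beta=(1+8/c_0)^2$. This changes neither the first nor the second derivatives at $x^*=0$.

At a stationary point of $F(\cdot,s)$, the equations (8) hold and $\varphi_j=\frac12-z+\beta z^2>0$. So (11) yields $c_0\varphi_j\le8z$, that is, $\beta z^2-\sqrt\beta\,z+\frac12\le0$. This inequality has no real solution. □

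**Remark 1.** On no graph do the log-barrier multipliers converge uniformly over $\mathcal P(\Gamma,M_0)$. Take (7) with $\lambda^2=s/8$ and $s\le1/8$. By (9) and (11), $s\varphi_v^2\le\lambda^2/2$, so $|\varphi_v|\le1/4$. The unique multiplier at $x^*$ has $\varphi_v=1/2$.

## 3. THE NONLINEAR PROBLEM

We now consider an arbitrary problem in $\mathcal P(\Gamma,M)$. In this section, the letters $C$ and $K$ and the symbol $O(\cdot)$ refer to constants that depend only on $D$ and $M$. In particular, they do not depend on the radius $\varepsilon\le1/2$, which will be decreased finitely many times. Put

$$F_\pi(x)=f(x)-a^{\mathsf T}x-\sum_{i:\,s_i>0}s_i\ln(b_i-g_i(x)),$$

with $F_\pi(x)=+\infty$ unless $g(x)\le b$ and all the logarithms are finite.

**Theorem 2.** There are $\varepsilon>0$ and $C_0$, depending only on $D$ and $M$, such that the following holds for $|\pi|,|\pi'|\le\varepsilon^2$.

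(i) Let $(x,y)$ and $(x',y')$ solve (3) for $\pi$ and $\pi'$, with $x,x'\in B_\varepsilon$, and put $r=r(\pi,\pi')$. Then, for all $\chi:V\to[0,1]$,

$$\sum_v\chi_v^2|x_v-x_v'|^2\le C_0\Big(\mathcal E(\chi)+\sum_vr_v\chi_v^2\Big).\tag{12}$$

In particular, $x$ is uniquely determined by $\pi$, and

$$|x_j-x_j'|^2\le C_0\operatorname{cap}_r(j)\qquad\forall j\in V.\tag{13}$$

(ii) Such a point $x$ satisfies $F_\pi(\tilde x)\ge F_\pi(x)+|\tilde x-x|^2/(4M)$ for all $\tilde x\in B_\varepsilon$.

(iii) Suppose that

$$|\pi|<\varepsilon^2\qquad\text{and}\qquad C_0\operatorname{cap}_{r(\pi,0)}(j)<\varepsilon^2\quad\forall j\in V.\tag{14}$$

Then (3) has a solution with $x=x(\pi)$ in the interior of $B_\varepsilon$. The map $x(\cdot)$ is continuous on the set (14). Where all $s_i$ are positive, it is $C^1$ and $\nabla^2F_\pi(x(\pi))\succeq I/(2M)$.

We prepare the proof by three lemmata. For $\xi\in\mathbb R^n$, let $[\xi]_v$ be the Euclidean norm of $(\xi_w)_{w\in V_v}$, so that $\sum_v[\xi]_v^2\le(D+1)|\xi|^2$. If $h$ is a local function at $v$ and $\xi=x-x'$ with $x,x'\in B_\varepsilon$, then (U1) gives

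$$\begin{aligned}
h(x)-h(x')&=\nabla h(x^*)^{\mathsf T}\xi+O(\varepsilon[\xi]_v),\\
\nabla h(x)^{\mathsf T}\xi&=h(x)-h(x')+\tfrac12\xi^{\mathsf T}\nabla^2h(x^*)\xi+O(\varepsilon[\xi]_v^2),\\
\nabla h(x')^{\mathsf T}\xi&=h(x)-h(x')-\tfrac12\xi^{\mathsf T}\nabla^2h(x^*)\xi+O(\varepsilon[\xi]_v^2).
\end{aligned}\tag{15}$$

**Lemma 3.** There is $K$ such that the following holds for small $\varepsilon$. If $x\in B_\varepsilon$, $y\ge0$, $|\nabla_xL(x,y)|_\infty\le\varepsilon$ and $-y_ig_i(x)\le\varepsilon(1+y_i)$ for all $i$, then $|y|_\infty\le K$ and $y\in Y_M$. This applies to every solution of (3) with $x\in B_\varepsilon$ and $|\pi|\le\varepsilon^2$.

*Proof.* Each block of variables enters at most $(D+1)(M+1)$ local functions. Together with $g(x^*)\le0$, this gives
$$|\nabla_xL(x^*,y)|_\infty+\max_i|y_ig_i(x^*)|\le C\varepsilon(1+|y|_\infty).\tag{16}$$
Since $|\nabla f(x^*)|_\infty\le C$, condition (U2) yields $|y|_\infty\le C+C\varepsilon|y|_\infty$. For small $\varepsilon$ we obtain $|y|_\infty\le K$, and then (16) shows that $y\in Y_M$.

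For a solution of (3), one has $|a|_\infty\le\varepsilon$ and $-y_ig_i(x)=s_i-y_ib_i\le\varepsilon^2(1+y_i)$. □

In the next two lemmata, $(x,y)$, $(x',y')$ and $r$ are as in Theorem 2 (i). We put
$$\xi=x-x',\qquad q_i=g_i(x)-g_i(x'),\qquad\hat y=\tfrac12(y+y').$$
By Lemma 3 and convexity, $\hat y\in Y_M$.

**Lemma 4.** For small $\varepsilon$ and all $i\in I_v$,
$$(y_i-y_i')\,q_i\ge2M\hat y_i^2q_i^2-Cr_v.$$

*Proof.* We omit the index $i$. Let $\sigma=b-g(x)$, $\sigma'=b'-g(x')$ and $\delta=\sigma'-\sigma$. Then $|q-\delta|\le r_v\le4\varepsilon^2$ and $|\delta|\le C\varepsilon$. By symmetry we may assume $\delta\ge0$.

Write $\delta=\theta\sigma'$ with $\theta\in[0,1]$. From $y\sigma'=s+y\delta$ and $y'\sigma'=s'$ we get

$$(y-y')\delta=\theta(y\delta+s-s')\ge\theta y\delta-r_v,\qquad y\delta=\theta(s+y\delta)\le C\varepsilon\theta.\tag{17}$$

For small $\varepsilon$, the second relation gives $\theta\ge4My\delta$. Hence
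$$(y-y')q\ge4M(y\delta)^2-Cr_v.$$
The first relation in (17) also gives $y'\delta\le y\delta+r_v$. Therefore $\hat y|q|\le y\delta+Cr_v$, and $\hat y^2q^2\le2(y\delta)^2+Cr_v$. The assertion follows. □

**Lemma 5.** For small $\varepsilon$, estimate (12) holds.

*Proof.* Define
$$\zeta=(\chi_w\xi_w)_{w\in V},\qquad\eta=(\chi_w^2\xi_w)_{w\in V},\qquad\gamma_v^2=\sum_{w\in V_v}(\chi_w-\chi_v)^2 .$$
We have to estimate $|\zeta|^2$. All error terms will be multiples of
$$R_v=\gamma_v\big([\zeta]_v+\gamma_v\big)+\varepsilon[\zeta]_v^2 .$$

*Part 1: moving the weights.* Recall that $|\xi_w|\le2\varepsilon\le1$, and note that $|\chi_w^2-\chi_v^2|\le|\chi_w-\chi_v|\,(2\chi_w+|\chi_w-\chi_v|)$. Hence

$$[\chi_v\xi-\zeta]_v\le\gamma_v,\qquad[\eta-\chi_v^2\xi]_v\le\gamma_v(2[\zeta]_v+\gamma_v).\tag{18}$$

In particular, $\chi_v[\xi]_v\le[\zeta]_v+\gamma_v$.

Subtracting the two Lagrange conditions gives $a-a'=\sum_vG_v$, where
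$$G_v=\nabla f_v(x)-\nabla f_v(x')+\sum_{i\in I_v}\big(y_i\nabla g_i(x)-y_i'\nabla g_i(x')\big).$$
The vector $G_v$ is supported on $V_v$, and $|G_v|\le C$ by Lemma 3. So (18) yields

$$(a-a')^{\mathsf T}\eta=\sum_v\big(\chi_v^2\,G_v^{\mathsf T}\xi+O(R_v)\big).\tag{19}$$

*Part 2: second-order terms.* Let $H_v=\nabla^2f_v(x^*)+\sum_{i\in I_v}\hat y_i\nabla^2g_i(x^*)$. By (15),
$$G_v^{\mathsf T}\xi=\xi^{\mathsf T}H_v\xi+\sum_{i\in I_v}(y_i-y_i')q_i+O(\varepsilon[\xi]_v^2).$$
By (18) and (15), we also have
$$\varepsilon\chi_v^2[\xi]_v^2=O(R_v),\qquad\chi_v^2\,\xi^{\mathsf T}H_v\xi=\zeta^{\mathsf T}H_v\zeta+O(R_v),$$
$$\chi_vq_i=\nabla g_i(x^*)^{\mathsf T}\zeta+O(\gamma_v+\varepsilon[\zeta]_v).$$
The last relation implies $2\chi_v^2q_i^2\ge(\nabla g_i(x^*)^{\mathsf T}\zeta)^2-CR_v$. Combining these facts with Lemma 4, we obtain

$$\chi_v^2G_v^{\mathsf T}\xi\ge\zeta^{\mathsf T}H_v\zeta+M\sum_{i\in I_v}\hat y_i^2\big(\nabla g_i(x^*)^{\mathsf T}\zeta\big)^2-CR_v-Cr_v\chi_v^2.\tag{20}$$

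*Part 3: summation.* Note that $\sum_vH_v=\nabla_x^2L(x^*,\hat y)$ and $\hat y\in Y_M$. So (19), (20) and (U3) give
$$\frac1M|\zeta|^2\le(a-a')^{\mathsf T}\eta+C\sum_vR_v+C\sum_vr_v\chi_v^2 .$$
Let $Q=\mathcal E(\chi)+\sum_vr_v\chi_v^2$. We have $\sum_v\gamma_v^2=2\mathcal E(\chi)$ and $|a_v-a_v'|^2\le r_v$. By the Cauchy–Schwarz inequality, the right-hand side is therefore at most
$$C\big(Q^{1/2}|\zeta|+Q+\varepsilon|\zeta|^2\big).$$
For small $\varepsilon$, this implies $|\zeta|^2\le C_0Q$. □

**Completing the Proof of Theorem 2.**

(i) Estimate (12) is Lemma 5. The minimizer in (4) gives (13), and $\chi\equiv1$ gives uniqueness.

(ii) Let $\tilde x\in B_\varepsilon$ with $F_\pi(\tilde x)<\infty$. Put $\xi=\tilde x-x$ and $\delta_i=g_i(x)-g_i(\tilde x)$. Then
$$F_\pi(\tilde x)-F_\pi(x)=L(\tilde x,y)-L(x,y)-a^{\mathsf T}\xi+\sum_iT_i,$$
where $T_i=y_i\delta_i-s_i\ln(1+y_i\delta_i/s_i)$ if $s_i>0$, and $T_i=y_i\delta_i\ge0$ if $s_i=0$.

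We use the inequality $\tau-\ln(1+\tau)\ge\tau^2/(2+2|\tau|)$ for $\tau>-1$, together with $s_i+y_i|\delta_i|\le C\varepsilon$. In both cases we obtain, for small $\varepsilon$,
$$T_i\ge\frac{(y_i\delta_i)^2}{C\varepsilon}\ge M(y_i\delta_i)^2 .$$
Since $\nabla_xL(x,y)=a$, it follows from (15) that
$$F_\pi(\tilde x)-F_\pi(x)\ge\tfrac12\,\xi^{\mathsf T}\nabla_x^2L(x^*,y)\,\xi+\frac M2\sum_iy_i^2\big(\nabla g_i(x^*)^{\mathsf T}\xi\big)^2-C\varepsilon|\xi|^2 .$$
Now (U3) proves (ii) for small $\varepsilon$.

(iii) Assume first that all $s_i$ are positive. Consider the curve of parameters formed by $(0,0,\tau s)$, $0<\tau\le1$, followed by $(\tau a,\tau b,s)$, $0\le\tau\le1$. All its points satisfy (14). Let $T$ be the set of those points for which (3) has a solution with $x\in B_\varepsilon$.

The set $T$ is not empty. Indeed, by (ii), $x^*$ is the unique minimizer of (1) on $B_\varepsilon$, and by MFCQ it is a limit of strictly feasible points. Hence the minimizers of $F_{(0,0,\tau s)}$ on $B_\varepsilon$ tend to $x^*$ as $\tau\downarrow0$, by the standard argument in [2]. They are stationary for small $\tau$.

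The set $T$ is closed in the curve, because $B_\varepsilon$ is compact and $|y|_\infty\le K$.

The set $T$ is also open in the curve. By (13) with $x'=x^*$ and by (14), the solution lies in the interior of $B_\varepsilon$. By (ii), the Hessian of the barrier function there is at least $I/(2M)$. So the implicit function theorem applies.

Since the curve is connected, $\pi\in T$. The last argument also gives the $C^1$ property and the bound for the Hessian.

If some $s_i$ vanish, increase all $s_i$ by a small number. This preserves (14), and we pass to the limit by compactness. Finally, continuity follows from (12) with $\chi\equiv1$. □

**Corollary 1.** Assume (P). There are $s_p>0$ and $C_p$, depending only on $D$, $M$ and $p$, such that for $0<s_v\le s_p$ every stationary point $x\in B_\varepsilon$ of $F_p(\cdot,s)$ satisfies
$$|x_j-x_j^*|^2\le C_p\operatorname{cap}_s(j)\qquad\forall j\in V.$$

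*Proof.* By (P), the multipliers satisfy $-y_ig_i(x)\le s_v(P+y_i)$ for $i\in I_v$. So Lemma 3 gives $y_i\le K$ if $s_p$ is small. Since $p'(\tau)\to\infty$ as $\tau\uparrow\omega$, it follows that $g_i(x)\le\tau_ps_v$ for some constant $\tau_p\ge0$.

Thus $(x,y)$ solves (3) with $a=0$, $b_i=\max\{g_i(x),0\}$ and $r_v(\pi,0)\le(\tau_p+P+K)s_v$. Now apply (13) with $x'=x^*$. □

By Theorem 1 (i), this estimate is sharp for every function $p$ satisfying (P).

**Remark 2.** On graphs of polynomial growth, (U2) follows from the primal form of MFCQ. Suppose that $|\xi|_\infty\le1$ and $g_i(x^*)+\nabla g_i(x^*)^{\mathsf T}\xi\le-\sigma<0$ for all $i$. Choose $\theta\in(0,1)$ with $M\sqrt{D+1}\,(1/\theta-1)\le\sigma/2$. Put $\psi_v=\theta^{\operatorname{dist}(j,v)}$ and $\zeta=(\psi_w\xi_w)_w$. Then
$$\nabla g_i(x^*)^{\mathsf T}\zeta\le\psi_v\big(|g_i(x^*)|-\sigma/2\big),\qquad i\in I_v.$$
Multiplying by $y_i\ge0$ and summing, we obtain the inequality in (U2) for the components $i\in I_j$, with constant $(2M/\sigma)\sum_v\psi_v$. Under a polynomial bound on the size of balls, this constant is bounded independently of $j$ and $N$.

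**Remark 3.** Suppose that all $g_i$ and all $f_v(x)-|x_v|^2/(2M)$ are convex. Then (12) requires neither small parameters nor closeness to $x^*$. It holds for any two solutions of (3) for which $|x-x'|_\infty$, the multipliers, and the gradients of the local functions at $x$ and $x'$ are bounded by $M$. Indeed, convexity and the first relation in (17) give
$$G_v^{\mathsf T}\xi\ge|\xi_v|^2/M+\sum_{i\in I_v}(y_i-y_i')q_i\ge|\xi_v|^2/M-Cr_v.$$
This replaces Part 2 of the proof of Lemma 5, and the term $\varepsilon[\zeta]_v^2$ in $R_v$ is not needed.

## 4. RECURRENT AND TRANSIENT GRAPHS

From now on, $M\ge M_0$. We write $\asymp$ for two-sided estimates whose constants depend only on $D$ and $M$. The worst-case error of the log-barrier method on $\Gamma$ is

$$\operatorname{err}(\Gamma,s)=\sup_{\mathcal P(\Gamma,M)}\ \min\Big\{1,\ \inf\{|x-x^*|_\infty:\ x\text{ is a stationary point of }F(\cdot,s)\}\Big\}.$$

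For $j\notin S\subset V$, the effective conductance between $j$ and $S$ is
$$\operatorname{cond}(j,S)=\min\{\mathcal E(\chi):\chi_j=1,\ \chi=0\text{ on }S\}.$$
Let $S_R(j)$ be the set of nodes at distance greater than $R$ from $j$. A family $\mathcal G$ of graphs with degrees at most $D$ is *uniformly recurrent* if
$$\sup_{\Gamma\in\mathcal G,\ j\in V}\operatorname{cond}(j,S_R(j))\to0\qquad\text{as }R\to\infty .$$

For a single infinite graph, this limit relation at one node is the usual criterion for recurrence of the simple random walk [9, Chapter 2]. Every family whose balls of radius $R$ have $O(R^2)$ nodes is uniformly recurrent. This is shown by the test function $\chi_v=\max\{0,\,1-\ln(1+\operatorname{dist}(j,v))/\ln(1+R)\}$.

**Theorem 3.** For every graph $\Gamma$ and $0<s\le1/8$,

$$\operatorname{err}(\Gamma,s)\asymp\max_{j\in V}\operatorname{cap}_s(j)^{1/2}.\tag{21}$$

Moreover, the following properties of a family $\mathcal G$ are equivalent.

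(i) $\mathcal G$ is uniformly recurrent.

(ii) $\sup_{\Gamma\in\mathcal G}\operatorname{err}(\Gamma,s)\to0$ as $s\downarrow0$.

(iii) For every $\rho>0$ there is $\delta>0$ with the following property. For all $\Gamma\in\mathcal G$, all problems in $\mathcal P(\Gamma,M)$ and all $|a|_\infty,|b|_\infty\le\delta$, the program $\min\{f(x)-a^{\mathsf T}x:g(x)\le b\}$ has a KKT point in $B_\rho$.

If they hold, there is $\bar s>0$, depending only on $\mathcal G$ and $M$, such that for all these problems and all $s\in(0,\bar s)$ the function $F(\cdot,s)$ has exactly one stationary point in $B_\varepsilon$. This point minimizes $F(\cdot,s)$ on $B_\varepsilon$ and is $C^1$ in $s$.

*Proof.* The lower bound in (21) is Theorem 1 (i). The upper bound follows from Theorem 2 if (14) holds for $\pi=(0,0,s)$. Otherwise, since $\operatorname{cap}_s(j)\ge s$, the right-hand side of (21) is bounded below by a positive constant, and the bound is trivial.

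Next we show that (i) is equivalent to

$$\sup_{\Gamma\in\mathcal G,\ j\in V}\operatorname{cap}_s(j)\to0\qquad\text{as }s\downarrow0.\tag{22}$$

Balls of radius $R$ have at most $(D+1)^R$ nodes. Hence $\operatorname{cap}_s(j)\le\operatorname{cond}(j,S_R(j))+s(D+1)^R$, and (i) implies (22).

Conversely, let $\chi$ be the minimizer for $\operatorname{cap}_s(j)$, where $s\le1$. Let $W$ be the connected component of $\{\chi>1/2\}$ that contains $j$. It has at most $4(D+1)/s$ nodes. The function that equals $2\chi-1$ on $W$ and zero elsewhere has energy at most $4\mathcal E(\chi)$. So $\operatorname{cond}(j,S_R(j))\le4\operatorname{cap}_s(j)$ for $R\ge4(D+1)/s$, and (22) implies (i).

By (21), condition (22) is equivalent to (ii). By Theorem 2, it implies (iii) and the final assertion. If (22) fails, Theorem 1 (ii) with $r\equiv\delta$ contradicts (iii). □

**Corollary 2.** Let $\Gamma$ be the periodic grid $(\mathbb Z/l\mathbb Z)^d$ with $l\ge3$, $N=l^d$ and $D=2d$. For $0<s\le1/8$,

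$$\operatorname{err}(\Gamma,s)\asymp\min\big\{\sqrt{Ns},\ \psi_d(s)\big\},\qquad\psi_d(s)=\begin{cases}s^{1/4},&d=1,\\(\ln1/s)^{-1/2},&d=2,\\1,&d\ge3.\end{cases}$$

The upper bound $C\psi_d(s)$ holds on every finite connected subgraph of $\mathbb Z^d$. On periodic grids with $d\ge3$, moreover, $\operatorname{cap}_r(j)\asymp\min\{1,\sum_vr_v\}$ for every $r:V\to[0,1]$.

*Proof.* The eigenvalues of $\Delta$ are
$$\Lambda_k=4\sum_{\nu=1}^d\sin^2(\pi k_\nu/l)\asymp|k|^2/l^2,\qquad k\in\mathbb Z^d,\quad-l/2<k_\nu\le l/2,$$
where $\pi$ has its usual meaning. By (5) and translation invariance,
$$\frac1{\operatorname{cap}_s(j)}=\frac1N\sum_k\frac1{s+\Lambda_k}\asymp\frac1{Ns}+\int_0^1\frac{\tau^{d-1}\,d\tau}{s+\tau^2}\asymp\frac1{Ns}+\frac1{\psi_d(s)^2}.$$
Now apply (21). A finite subgraph of $\mathbb Z^d$ embeds in a large periodic grid, and passing to a subgraph does not increase capacities.

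For $d\ge3$, Fourier expansion and the Cauchy–Schwarz inequality give
$$(\chi_v-\chi_j)^2\le\mathcal E(\chi)\,\frac4N\sum_{k\ne0}\Lambda_k^{-1}\le C\,\mathcal E(\chi).$$
So, if $\chi_j=1$, either $\mathcal E(\chi)\ge1/(4C)$, or $\chi\ge1/2$ everywhere. This proves the lower bound for $\operatorname{cap}_r(j)$. The test functions $\chi\equiv1$ and $\chi=1_j$ give the upper bound. □

Thus, on grids of dimension at least three, the Euclidean estimate, which is (12) with $\chi\equiv1$, can be attained up to a constant by one prescribed component. By Theorem 1 (i), this is so for every choice of the weights $s_v$ and every function $p$ satisfying (P). By Proposition 1, a nonconvex log-barrier function on such a grid may have no stationary point for $1/N\le s\le1/8$.

Our last result replaces the exponential decay of sensitivity from [14].

**Corollary 3.** Let $j\notin S\subset V$, $S\ne\emptyset$.

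(i) If, in Theorem 2 (i), the parameters $\pi$ and $\pi'$ agree outside $S$, then
$$|x_j-x_j'|^2\le C_0\operatorname{cond}(j,S).$$

(ii) For every $\delta\in(0,1]$, there are a projection problem in $\mathcal P(\Gamma,M_0)$ and a right-hand side $b$, supported on the constraints at $S$ and satisfying $|b|_\infty\le\delta$, such that the perturbed solution satisfies
$$|x_j-x_j^*|^2\ge\frac{\delta}{64D}\operatorname{cond}(j,S).$$

*Proof.* For (i), use in (12) the minimizer that defines $\operatorname{cond}(j,S)$.

For (ii), let $r=\delta$ on $S$ and $r=0$ elsewhere, and let $\chi$ be the minimizer in (4). Setting $\chi$ to zero on $S$ gives
$$\operatorname{cond}(j,S)\le2\mathcal E(\chi)+4D\sum_{v\in S}\chi_v^2\le\frac{4D}\delta\operatorname{cap}_r(j).$$
Now apply Theorem 1 (ii). □

On periodic grids with $l\ge2R+3$ and $R\ge2$, the conductance $\operatorname{cond}(j,S_R(j))$ is the same as in $\mathbb Z^d$. It has order $1/R$ for $d=1$, $1/\ln R$ for $d=2$, and $1$ for $d\ge3$; see [9, Chapter 2]. This gives the second row of the table in the introduction.

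The two programs in Corollary 3 (ii) have the same data outside $S$. So the lower bound, up to a factor of two in the error, applies to every algorithm that computes $x_j$ from those data alone. In particular, on large grids of dimension three or more, no decomposition or message passing method with a fixed communication radius can approximate all solutions componentwise to arbitrary accuracy, even for projections onto polyhedra that satisfy (U1)–(U3).

## REFERENCES

[1] A. Auslender, R. Cominetti, and M. Haddou: Asymptotic analysis for penalty and barrier methods in convex and linear programming. Math. Oper. Res. *22* (1997), 43–62.

[2] A. V. Fiacco and G. P. McCormick: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York 1968.

[3] J. Gauvin: A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. Math. Programming *12* (1977), 136–138.

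[4] H. Gfrerer: Hölder continuity of solutions of perturbed optimization problems under Mangasarian–Fromovitz constraint qualification. In: Parametric Optimization and Related Topics (J. Guddat et al., eds.), Akademie-Verlag, Berlin 1987, pp. 113–124.

[5] C. Grossmann, D. Klatte, and B. Kummer: Convergence of primal-dual solutions for the nonconvex log-barrier method without LICQ. Kybernetika *40* (2004), 571–584.

[6] L. Grüne: Economic receding horizon control without terminal constraints. Automatica *49* (2013), 725–734.

[7] M. Kojima: Strongly stable stationary solutions in nonlinear programs. In: Analysis and Computation of Fixed Points (S. M. Robinson, ed.), Academic Press, New York 1980, pp. 93–138.

[8] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman: Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity. arXiv:2210.12312.

[9] R. Lyons and Y. Peres: Probability on Trees and Networks. Cambridge University Press, New York 2016.

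[10] N. D. Mermin and H. Wagner: Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. Phys. Rev. Lett. *17* (1966), 1133–1136.

[11] T. Okuno: Analysis of the primal-dual central path for nonlinear semidefinite optimization without the nondegeneracy condition. arXiv:2210.00838.

[12] P. Rebeschini and S. Tatikonda: Locality in network optimization. IEEE Trans. Control Netw. Syst. *6* (2019), 487–500.

[13] S. M. Robinson: Generalized equations and their solutions. Part II: Applications to nonlinear programming. Math. Programming Stud. *19* (1982), 200–221.

[14] S. Shin, M. Anitescu, and V. M. Zavala: Exponential decay of sensitivity in graph-structured nonlinear programs. SIAM J. Optim. *32* (2022), 1156–1183.

[15] A. Wächter and L. T. Biegler: On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. Math. Programming *106* (2006), 25–57.

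[16] S. J. Wright and D. Orban: Properties of the log-barrier function on degenerate nonlinear programs. Math. Oper. Res. *27* (2002), 585–613.
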